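\documentclass{article}
\title{Arbiter-Free Decentralized Commerce\\ from Decreasing Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[capitalise]{cleveref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\P}{\textsf{P}}

\begin{document}
\maketitle

\begin{abstract}
We give a smart contract for selling a non-digital good that uses no arbiter, oracle or jury. The contract measures the buyer's attitude to risk before and after delivery, and pays the seller unless she has become more risk averse. If the buyer has strictly decreasing absolute risk aversion, reports are sufficiently precise, and there are no side contracts, then in every equilibrium the trade is completed except with an arbitrarily small probability. Neither the contract nor the seller needs to know her utility function. For known utilities, we prove that the arbiter can be removed if and only if the good changes some trader's preferences over money lotteries. For logarithmic utility with unknown wealth and small failure rates, the incentives in our contract are weak, but optimal up to a constant factor among prior-free contracts. Finally, for parties with strictly decreasing absolute risk aversion, we enforce any strictly Pareto optimal outcome of a finite off-chain game of perfect information without observing any move.
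\end{abstract}

\section{Introduction}
A smart contract can hold money, but it cannot see whether a parcel has arrived. Escrow contracts for physical goods therefore hand their disputes to a moderator, an oracle or a jury. Schwartzbach \cite{sch20} showed that little is needed from this \emph{arbiter}. In his contract the parties wager on the verdict, and a suitable wager makes honesty the unique equilibrium exactly when the arbiter is right more often than not. With a coin in place of the arbiter, honesty is only one equilibrium among several. The parties must therefore still trust that someone's verdicts track the truth.

There is a simple reason to expect that this trust cannot be removed. Once the seller has decided whether to ship, what remains is a game over money. If delivery only adds a constant to each party's payoff, it is the same game whether or not he shipped. The parties can then play it the same way in both cases, and the seller has no reason to ship. Rational jurors do not help, since they too can ignore the delivery.

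This argument depends on how money enters the utilities, which in this area are usually taken to be quasilinear. In the standard economic model of risk, a person who becomes richer also becomes more willing to gamble. A buyer who has received a car is richer than one who has received nothing, and a smart contract can offer gambles. We therefore ask: \emph{can a contract with nothing but deposits and coin tosses learn that a good was delivered, even when it does not know the preferences of the people it is dealing with?}

\subsection{Our results}
We show that it can. Throughout, parties maximize expected utility and, as in \cite{sch20}, cannot make side payments or deploy side contracts.

Our main result (\cref{thm:main}) is a contract in which the buyer states her tolerance for a gamble twice, once before and once after delivery. Each statement is occasionally acted upon, which makes truthfulness strictly optimal. The comparison of the two statements decides whether the seller is paid, and has no effect on the buyer. If she has strictly decreasing absolute risk aversion, then every equilibrium completes the trade, except with a probability $\eta$ that the designer chooses. The utility functions may be private information. They determine only how many digits the statements need.

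We then characterize when an arbiter is needed (\cref{thm:char}). For known utilities we define a number $\Delta$ that measures how much the good changes the traders' preferences over money lotteries. No contract without an arbiter has a security margin above $\Delta$, however many rounds or rational jurors it uses. A margin of $\Delta/(8\kappa)$ is achievable, where $\kappa$ bounds the ratio of marginal utilities. Quasilinear utilities have $\Delta=0$. Thus the need for an informative arbiter found in \cite{sch20} extends to all contracts for such parties, and disappears as soon as $\Delta>0$.

The margins are small, and we show that they must be. Consider a risk-neutral seller, a buyer with logarithmic utility and wealth between $W$ and $2W$, a good of value $y$, and deposits of size $D$ with $2y\le D\le W/2$. The best margin is $\Theta(yD^2/W^2)$ if the wealth is known. For prior-free contracts and small $\eta$ it is $\Theta(\eta y^2D^2/W^3)$, and our contract attains this (\cref{thm:opt}).

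Finally, we let $n$ parties with strictly decreasing absolute risk aversion play a finite game of perfect information off-chain. Two real-valued reports from each party suffice to enforce any strictly Pareto optimal outcome (\cref{thm:multi}).

\subsection{Related work}
Escrow for physical goods usually relies on mediators or jurors \cite{gbgn,kleros,sch20}, while the dual-deposit contract of Asgaonkar and Krishnamachari \cite{ak} needs a good that can be hashed. Schwartzbach \cite{sch22} extends the use of deposits to general games of perfect information, assuming quasilinear utilities and a signal about how the game was played. Our multiparty contract receives no signal.

Garratt and Monnet \cite{gm} show that, in their fully decentralized model, truthful reporting of a public event cannot be the unique equilibrium. Mueller-Frank and Xiong \cite{mx} show that a robust form of implementation fails for oracles that do not pay reporters in a native coin. Matsushima and Noda \cite{mn} obtain a unique equilibrium by allowing for parties who prefer to be honest. Our parties have no such preference, and we use a single currency of fixed value. Goharshady \cite{goh} and Landis and Schwartzbach \cite{ls} study extortion and side contracts. We do not protect against these attacks; see \cref{sec:side}.

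The closest earlier work is in implementation theory. Moore and Repullo \cite{mr} extract a commonly known state from changes in preferences, Abreu and Matsushima \cite{am} do so with small lotteries, and Maskin and Tirole \cite{mt} use risk aversion in contracts. Gans \cite{gans} proposes running mechanisms of this kind as smart contracts. The construction in \cref{thm:char}(b) is an adaptation of Moore and Repullo's. These methods need the designer or the counterparty to know how preferences vary with the state. In our main result neither does. Indeed, a buyer with wealth $w$ who holds the good has the same preferences as one with wealth $w+y$ who does not, so her preferences after delivery do not determine whether it took place. We get around this by using the buyer's earlier preferences as the baseline.

Our tools are classical. The elicitation step is a version of the method of Becker, DeGroot and Marschak \cite{bdm}, and the comparison of risk attitudes is due to Pratt \cite{pratt}. Screening by lotteries is studied by Arnott and Stiglitz \cite{as}. Mezzetti \cite{mez} has parties report realized payoffs that determine only the payments of others, though his parties are indifferent about these reports. The group penalty in \cref{sec:multi} follows Holmstr\"om \cite{holm}.

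\section{The basic contract}\label{sec:basic}
A buyer $B$ wants to buy an item from a seller $S$ at price $x$. The item is worth $y>x$ to her and costs him $x'$, where $0<x'<x$. Instead of the item, $S$ may send one of finitely many \emph{substitutes}, such as nothing at all or a poor imitation. Each substitute has a nonnegative cost and a value in $[0,y^-]$, where $y^-<x$. The buyer sees what she receives, but the contract does not.

Each party's utility depends on its \emph{net gain} $z$, which counts both money and goods. The seller's utility $V(z)$ is any strictly increasing function. The buyer's utility $U(z)$ has strictly \emph{decreasing absolute risk aversion} (DARA). That is, $U$ is twice continuously differentiable, $U'>0$, and $A=-U''/U'$ is strictly decreasing, on an interval containing all net gains that can occur. An example is $U(z)=\log(w+z)$, where $w$ is her initial wealth. For now, nothing but the trade changes her wealth.

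The contract can toss coins, burn funds, and receive \emph{sealed} messages, which the other party cannot see until the contract ends. We treat these operations as ideal and ignore transaction fees.

Fix a stake $d>0$ and an interval $J=[a,b]\subseteq[0,1]$ of length $|J|>0$. The choice $J=[0,1]$ always works. A \emph{report} is one of $N+1$ equally spaced points from $a$ to $b$. To \emph{audit} a report $q$, the contract draws $t$ uniformly from $J$. If $t<q$, the buyer is fined $d$. Otherwise she is fined nothing with probability $t$, and $2d$ with probability $1-t$. Fines are burned. A report thus states the worst odds at which she would gamble rather than pay a sure fine.

The contract also has a wager $\lambda>0$ and an audit probability $0<\rho<\frac12$. It runs as follows.
\begin{enumerate}
\item $B$ deposits $x+2d$ and $S$ deposits $\lambda$. $B$ submits a sealed report $q_0$.
\item With probability $\rho$ the trade is cancelled. The contract then audits $q_0$, returns what is left of the deposits, and ends.
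\item $S$ sends the item or a substitute, and either \emph{claims} payment or \emph{forfeits}. If he forfeits, the deposits are returned and the contract ends.
\item $B$ submits a second report $q_1$.
\item $B$ is charged $x$, and with probability $\rho$ the contract audits $q_1$. The rest of her deposit is returned. If $q_1\le q_0$, then $S$ receives $x+\lambda$. Otherwise this sum is burned.
\end{enumerate}
Note that the buyer pays $x$ in step 5 whatever she reports, so she gains nothing from a false complaint. Her refund comes from step 3, where a seller who expects to fail the comparison forfeits to save his wager.

\section{Game-theoretic analysis}
Each party has a private \emph{type}, consisting of its utility function and its values or costs. Types are drawn from an arbitrary prior with finite support. Since the game has imperfect information, we equip strategy profiles with beliefs that are \emph{consistent}, meaning that they are limits of Bayesian beliefs along completely mixed profiles converging to the given one.

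A profile with consistent beliefs is an \emph{$\varepsilon$-equilibrium} if, at every information set, each action that is played with positive probability, followed by the profile, gives the mover an expected utility within $\varepsilon$ of its best continuation strategy. A $0$-equilibrium is a sequential equilibrium, and every finite game with perfect recall has one \cite{kw}. We say that the trade is \emph{completed} if $S$ sends the item, his net payment is exactly $x$, and that of $B$ is exactly $-x$.

\begin{definition}[Strong security]
Let $\varepsilon>0$ and $0\le\eta<1$. A contract has \emph{$\varepsilon$-strong security with failure rate $\eta$} if, for every $\varepsilon'<\varepsilon$, every $\varepsilon'$-equilibrium completes the trade with probability at least $1-\eta$.
\end{definition}

\noindent This adapts the definition in \cite{sch20}. We state it for outcomes because two adjacent reports can be almost equally good.

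For a buyer with net gain $z$ before any fine, define
\[
h(z)=U(z)-U(z-2d),\qquad p(z)=\frac{U(z-d)-U(z-2d)}{h(z)}\in(0,1).
\]
She is indifferent between the sure fine and the gamble when $t=p(z)$.

\begin{lemma}\label{lem:audit}
If $p(z)\in J$, then an audit of $q$ at net gain $z$ has expected utility
\[
\bar U(z)-\frac{h(z)}{2|J|}\,\bigl(q-p(z)\bigr)^2,
\]
where $\bar U(z)$ does not depend on $q$.
\end{lemma}
\begin{proof}
The expected utility is
$U(z-2d)+\frac{h(z)}{|J|}\bigl(\int_a^q p(z)\,dt+\int_q^b t\,dt\bigr)$.
Its derivative in $q$ is $h(z)(p(z)-q)/|J|$.
\end{proof}

\begin{lemma}\label{lem:dara}
If $U$ is DARA, then $p$ is strictly decreasing.
\end{lemma}
\begin{proof}
Let $I(z)=U(z)-U(z-d)$, and let $\bar A(z)$ be the average of $A$ over $[z-d,z]$ with weight $U'$. Since $U''=-AU'$, we have $I'/I=-\bar A$. Taking the logarithmic derivative of $p(z)/(1-p(z))=I(z-d)/I(z)$ gives
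\begin{equation}\label{eq:slope}
p'(z)=-p(z)\bigl(1-p(z)\bigr)\bigl(\bar A(z-d)-\bar A(z)\bigr).
\end{equation}
As $A$ is strictly decreasing, $\bar A(z-d)>A(z-d)>\bar A(z)$.
\end{proof}

By \cref{lem:dara} there are constants $g,h_0,\varepsilon_S>0$ such that all types satisfy
\[
p(y-x)+g\le p(0)\le p(y^--x)-g,\qquad V(x-x')\ge V(0)+\varepsilon_S,
\]
and $h\ge h_0$ on $[-x,y-x]$.

\begin{theorem}\label{thm:main}
Suppose that every type of buyer is DARA and has $p([-x,y-x])\subseteq J$, and that $N\ge 2|J|/g$. Then for every prior on these types the basic contract has $\varepsilon$-strong security with failure rate $2\rho$, where
\[
\varepsilon=\min\left\{\frac{\rho\,h_0\,g^2}{32\,|J|},\ \varepsilon_S\right\}.
\]
\end{theorem}
\begin{proof}
Fix an $\varepsilon'$-equilibrium with $\varepsilon'<\varepsilon$. In step 4 the buyer knows her net gain $z\in[-x,y-x]$, which is the value of what she received minus $x$. By \cref{lem:audit} her expected utility is a constant minus $\rho\,h(z)(q_1-p(z))^2/(2|J|)$. Some report lies within $|J|/(2N)\le g/4$ of $p(z)$. Hence every report she makes with positive probability satisfies
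\[
\bigl(q_1-p(z)\bigr)^2\le\frac{g^2}{16}+\frac{2|J|\,\varepsilon'}{\rho\,h_0}<\frac{g^2}{4}.
\]

In step 1 she can replace $q_0$ by the report nearest to $p(0)$ and then continue as before. The seller cannot see the change, and it affects her payments only if the trade is cancelled, when her net gain before the fine is $0$. The same calculation gives $|q_0-p(0)|<g/2$ for every first report that she makes.

If $S$ sends the item and claims, then
\[
q_1<p(y-x)+g/2\le p(0)-g/2<q_0,
\]
and he is paid. If he sends a substitute and claims, then by \cref{lem:dara}
\[
q_1>p(y^--x)-g/2\ge p(0)+g/2>q_0,
\]
and he loses his wager. Both statements hold for every type of buyer. The seller's information set is reached with positive probability, so his belief is supported on first reports that the buyer does make. Sending the item and claiming therefore gives him $V(x-x')$, while every other action gives at most $V(0)$. Since $\varepsilon'<\varepsilon_S$, he sends the item and claims. The trade is completed unless one of the two audits occurs, which has probability at most $2\rho$.
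\end{proof}

\noindent\emph{A note on what the contract must know.} With $J=[0,1]$, only the precision $N$ depends on the parties. If reports may be arbitrary reals in $[0,1]$, the same argument shows that one contract serves all DARA buyers at once: $p(0)$ and $p(z)$ are her unique optimal reports whatever the seller does, and his unique best response is to be honest. The expected fine is at most $4\rho d$. The buyer's expected utility is at least $(1-2\rho)U(y-x)+2\rho\,U(-2d)$, so for small $\rho$ both parties prefer the contract to not trading.

\section{Wealth effects}\label{sec:char}
In this section we determine for which preferences an arbiter is needed. We allow arbitrary expected utility preferences, which are commonly known and on which the contract may depend. The seller either sends the item ($\theta=1$) or does not ($\theta=0$). Trader $i\in\{B,S\}$ has utility $u_i(\theta,m)$, where $m\in[-D,D]$ is its net payment and $D\ge 2x$. We assume that each $u_i(\theta,\cdot)$ has all its difference quotients in $[1/\kappa,1]$, that sending is costly, $u_S(1,m)<u_S(0,m)$, and that the price covers the cost, $u_S(1,x)>u_S(0,0)$.

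An \emph{arbiter-free contract} is any finite game with perfect recall that is played in publicly known rounds, and whose moves are coin tosses and public or sealed messages. Its leaves specify payments that sum to at most zero, with those of $B$ and $S$ in $[-D,D]$. It may involve any number of \emph{jurors}, whose utilities depend only on the leaf. Before one or more designated rounds, $S$ may send the item if he has not yet done so. The buyer and any subset of the jurors observe this, but it does not affect the available moves or the payments.

Write $\osc\psi=\max\psi-\min\psi$.

\begin{definition}[Wealth effect]
The \emph{wealth effect} of trader $i$ is
\[
\Delta_i=\min_{t\in[0,1]}\ \osc\bigl(t\,u_i(1,\cdot)-(1-t)\,u_i(0,\cdot)\bigr),
\]
where the oscillation is taken over $[-D,D]$. We let $\Delta=\max\{\Delta_B,\Delta_S\}$.
\end{definition}

\noindent Thus $\Delta_i=0$ exactly when $u_i(1,\cdot)$ is a positive affine transformation of $u_i(0,\cdot)$, that is, when the item does not change how $i$ ranks money lotteries. This holds for quasilinear utilities, and for constant absolute risk aversion in the setting of \cref{sec:basic}. For a lottery $L$ on $[-D,D]$, write $u_i(\theta,L)$ for the expected utility.

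\begin{lemma}\label{lem:minimax}
We have
\[
\Delta_i=\max_{L_0,L_1}\ \min_{\theta\in\{0,1\}}\ \bigl(u_i(\theta,L_\theta)-u_i(\theta,L_{1-\theta})\bigr),
\]
and the maximum is attained by lotteries with finite support.
\end{lemma}
\begin{proof}
Let $r_\theta=u_i(\theta,L_\theta)-u_i(\theta,L_{1-\theta})$. The attainable pairs $(r_0,r_1)$ form the convex hull of the compact set of pairs attained by sure payments. By Carath\'eodory's theorem, each is attained with finite support. With $\psi_t=t\,u_i(1,\cdot)-(1-t)\,u_i(0,\cdot)$, we have $t\,r_1+(1-t)\,r_0=\E_{L_1}\psi_t-\E_{L_0}\psi_t$, whose maximum is $\osc\psi_t$. The claim follows from the minimax theorem.
\end{proof}

\begin{theorem}\label{thm:char}
Under the assumptions of this section:
\begin{enumerate}
\item[(a)] Every arbiter-free contract has a $\Delta$-equilibrium in which the item is never sent. Hence none has $\varepsilon$-strong security with $\varepsilon>\Delta$, at any failure rate.
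\item[(b)] If $\Delta>0$, there is an arbiter-free contract without jurors that has $\frac{\Delta}{8\kappa}$-strong security with failure rate $0$.
\end{enumerate}
In particular, strong security without an arbiter is possible if and only if $\Delta>0$.
\end{theorem}
\begin{proof}
(a) Remove the option of sending, give each trader the utility $u_i(0,\cdot)+u_i(1,\cdot)$, and let $\sigma$ be a sequential equilibrium of the resulting game. In the real game, let $S$ never send, and let everyone follow $\sigma$ whether or not he has. To obtain beliefs, take the completely mixed profiles that support $\sigma$, and in the $k$th of them let $S$ send with probability $1/k$ at each opportunity, independently of everything else. The limiting beliefs about the on-chain history are those of $\sigma$. In particular, the jurors play optimally.

Consider an information set of trader $i$. Let $L$ be the lottery over $i$'s payment that results from an action in the support of the profile, and let $L'$ result from any other continuation strategy. The others ignore the delivery, so $L'$ is also attainable against $\sigma$. With $r_\theta=u_i(\theta,L')-u_i(\theta,L)$, optimality of $\sigma$ gives $r_0+r_1\le0$. For the minimizing $t$ in the definition of $\Delta_i$ we also have $|t\,r_1-(1-t)\,r_0|\le\Delta$. Therefore
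\[
r_1\le t\,r_1-(1-t)\,r_0\le\Delta,\qquad r_0\le(1-t)\,r_0-t\,r_1\le\Delta.
\]
A deviation that leaves $\theta$ at its current value gains $r_\theta$. A deviation in which the seller may go on to send gains at most $r_0$, because sending is costly. So the profile is a $\Delta$-equilibrium.

(b) Let $P$ be a trader with $\Delta_P=\Delta$, let $Q$ be the other trader, and take $L_0,L_1$ for $P$ from \cref{lem:minimax}. Set $\rho=1/(8\kappa)$. All messages in the following contract are public.
\begin{enumerate}
\item $S$ has a single opportunity to send the item. Then $P$ announces a bit $\hat\theta$.
\item $Q$ accepts or challenges. If $Q$ accepts, the payments to $(B,S)$ are $(-x,x)$ when $\hat\theta=1$, and $(0,-D/2)$ when $\hat\theta=0$.
\item After a challenge, $P$ chooses a bit $j$. With probability $\rho$, $P$ receives a draw from $L_j$ and $Q$ receives $-D$. Otherwise $P$ receives $-D$, while $Q$ receives $D$ if $j\ne\hat\theta$ and $-D$ if $j=\hat\theta$.
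\end{enumerate}
The payments always sum to at most zero. We use backward induction, noting that all payments after an acceptance lie in $[-D/2,D/2]$.

In step 3, $P$ prefers $j=\theta$ by at least $\rho\Delta$. If the announcement is true, a challenge therefore pays $Q$ exactly $-D$, and $Q$ prefers to accept by at least $D/(2\kappa)$. If it is false, a challenge is worth at least $u_Q(\theta,D)-2D\rho$, and accepting is worth at most $u_Q(\theta,D)-D/(2\kappa)$. So $Q$ prefers to challenge by at least $D/(4\kappa)$.

A true announcement is then worth at least $u_P(\theta,-D)+D/(2\kappa)$ to $P$, and a false one at most $u_P(\theta,-D)+2D\rho$. So $P$ prefers the truth by at least $D/(4\kappa)$. Finally, $S$ prefers to send, since
\[
u_S(1,x)>u_S(0,0)\ge u_S(0,-D/2)+D/(2\kappa).
\]
Taking $t=\frac12$ shows that $\Delta\le D$, so each of these margins is at least $\Delta/(8\kappa)$.
\end{proof}

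\section{Optimal security}\label{sec:opt}
In this section we measure what it costs not to know the buyer's wealth. The seller is risk neutral and sends either the item or nothing. The buyer has wealth $w\in[W,2W]$ and utility
\[
U_w(z)=w\log(1+z/w),
\]
scaled so that small utilities are in units of money. Payments lie in $[-D,D]$, where $2y\le D\le W/2$. The ratios $x/y$ and $x'/x$ are fixed, and hidden constants depend only on them.

The basic contract has one honest strategy for the seller that works against every buyer. The next definition isolates this property. Consider an arbiter-free contract without jurors that publicly \emph{calls} for the item at most once, immediately before the seller can send it. Let $\tau$ be a seller strategy that sends exactly when the item is called for, and let $\tau^\circ$ make the same on-chain moves without sending. A pure buyer strategy is \emph{$\varepsilon$-careful} for wealth $w$ if
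\begin{enumerate}
\item[(i)] its expected utility against $\tau$ is within $\varepsilon$ of the best possible, and
\item[(ii)] after a call it continues optimally, against $\tau$ if the item arrives and against $\tau^\circ$ if it does not.
\end{enumerate}

\begin{definition}[Prior-free security]
The contract has \emph{prior-free $\varepsilon$-security with failure rate $\eta$} if there is a $\tau$ with the following property. For every $w\in[W,2W]$ and every buyer strategy that is $\varepsilon$-careful for $w$, playing $\tau$ completes the trade with probability at least $1-\eta$, and the seller does not strictly prefer $\tau^\circ$ to $\tau$.
\end{definition}

\begin{theorem}\label{thm:opt}
Under the assumptions of this section:
\begin{enumerate}
\item[(a)] If $w$ is known, the supremum of the $\varepsilon$ for which an arbiter-free contract has $\varepsilon$-strong security is $\Theta(yD^2/W^2)$.
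\item[(b)] Let $0\le\eta<x'/(3D)$. Prior-free $\varepsilon$-security with failure rate $\eta$ requires $\varepsilon<48\,\eta\,y^2D^2/W^3$, so it is impossible for $\eta=0$. For $\eta>0$, the basic contract achieves it with $\varepsilon=\Omega(\eta\,y^2D^2/W^3)$ and $N=O(W/y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with some estimates. All net gains lie in $[-D,D+y]$, so $z\ge-W/2$ and $|z|\le2D$. For such $z$ and all $w\ge W$,
\begin{align}
0&\le\frac{\partial U_w(z)}{\partial w}=\int_0^{z/w}\frac{s\,ds}{(1+s)^2}\le\frac{8D^2}{W^2},\label{eq:first}\\
0&\le-\frac{\partial^2U_w(z)}{\partial w^2}=\frac{z^2}{w\,(w+z)^2}\le\frac{16D^2}{W^3}.\label{eq:second}
\end{align}
For $w\in[W,2W]$, on the interval $[-W/2,W]$ we have $\frac12\le U_w'\le2$, $0<A\le2/W$ and $-A'\ge1/(9W^2)$. Suppose that this interval contains $[z-2d,z]$. Then $e^{-2d/W}\le I(z)/I(z-d)\le1$, so $p(1-p)$ is bounded away from zero. Also $\bar A(z-d)-\bar A(z)=\Omega(d/W^2)$, since the weights in these averages vary by a factor of at most four. Using \cref{eq:slope}, we get
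\begin{equation}\label{eq:est}
h(z)\ge d,\qquad \frac12\le p(z)\le\frac12+\frac{d}{2W},\qquad -p'(z)=\Omega(d/W^2).
\end{equation}

\emph{Known wealth.} After halving the utilities, \cref{thm:char} applies with $\kappa=4$ and $\Delta_S=0$. It remains to estimate $\Delta_B$. Up to an additive constant,
\begin{equation}\label{eq:shift}
U_w(y+m)=\frac{w}{w+y}\,U_{w+y}(m).
\end{equation}
Choosing $t$ with $tw/(w+y)=1-t$ and applying \cref{eq:first} gives $\Delta_B\le8yD^2/W^2$. For the other direction take $d=D$. Let $L_0$ pay $0$, and let $L_1$ pay $D$ with probability $\frac12(p(D)+p(D+y))$ and $-D$ otherwise. By \cref{lem:minimax} and \cref{eq:est},
\[
\Delta_B\ge\tfrac12D\,\bigl(p(D)-p(D+y)\bigr)=\Omega(yD^2/W^2).
\]

\emph{The basic contract.} Take $d=D/4$, $\lambda=x$, $\rho=\eta/2$ and $J=[\frac12,\frac12+\frac{d}{2W}]$. All payments lie in $[-D,D]$. By \cref{eq:est} we can take $h_0=d$ and $g=\Theta(yD/W^2)$ for all $w$ simultaneously, so $N=\lceil2|J|/g\rceil=O(W/y)$ suffices. The item is called for unless the trade is cancelled, and $\tau$ sends it and claims. Let
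\[
\varepsilon=\frac{\rho\,h_0\,g^2}{64\,|J|}=\Theta(\eta\,y^2D^2/W^3).
\]
An $\varepsilon$-careful buyer loses at most $\varepsilon$ on her first report and nothing on her second. As in the proof of \cref{thm:main}, both are within $g/2$ of the truth. Hence $\tau$ completes the trade with probability at least $1-\eta$, while $\tau^\circ$ loses the wager whenever the item is called for.

\emph{The bound for all contracts.} Fix a contract with prior-free $\varepsilon$-security, and its strategy $\tau$. Let $K=\lfloor W/y\rfloor\ge W/(2y)$, and let $w_k=W+ky$ for $0\le k\le K$. Let $\sigma_k$ be a $0$-careful strategy for $w_k$. It is obtained by taking a pure best response to $\tau$ and optimizing it at the histories where a called item does not arrive.

We claim that a buyer with wealth $w_{k+1}$ loses more than $\varepsilon$ by playing $\sigma_k$ against $\tau$. Suppose not, and define a strategy $\sigma'$ for her as follows. She follows $\sigma_k$ until there is a call. If the item arrives, she continues optimally. If it does not arrive, she continues as $\sigma_k$ would have done had it arrived. This is optimal against $\tau^\circ$, because by \cref{eq:shift} she ranks money lotteries exactly as a buyer with wealth $w_k$ who holds the item. Against $\tau$, she does at least as well with $\sigma'$ as with $\sigma_k$. So $\sigma'$ is $\varepsilon$-careful for $w_{k+1}$.

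The on-chain play under $(\sigma',\tau^\circ)$ has the same distribution as under $(\sigma_k,\tau)$. Against $\sigma'$ the seller therefore earns at least $(1-\eta)x-\eta D$ from $\tau^\circ$, and at most $(1-\eta)(x-x')+\eta D$ from $\tau$. Since $\eta<x'/(3D)$, he strictly prefers $\tau^\circ$. This contradicts security and proves the claim.

For a function $\psi$ of the buyer's net gain, let $E_k[\psi]$ be the expectation of $\psi(z)-\psi(y-x)$ under $(\sigma_k,\tau)$. The trade is completed with probability at least $1-\eta$, so $|E_k[\psi]|\le\eta\osc\psi$. The claim and the optimality of $\sigma_k$ give
\[
E_{k+1}[U_{w_{k+1}}]-E_k[U_{w_{k+1}}]>\varepsilon,\qquad E_k[U_{w_k}]-E_{k+1}[U_{w_k}]\ge0.
\]
With $\varphi_k=U_{w_{k+1}}-U_{w_k}$, their sum is $E_{k+1}[\varphi_k]-E_k[\varphi_k]>\varepsilon$. Summing over $0\le k<K$ and applying \cref{eq:first,eq:second},
\begin{align*}
K\varepsilon&<E_K[\varphi_{K-1}]-E_0[\varphi_0]+\sum_{k=1}^{K-1}E_k[\varphi_{k-1}-\varphi_k]\\
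&\le\eta\left(\frac{16\,yD^2}{W^2}+K\,\frac{16\,y^2D^2}{W^3}\right).
\end{align*}
Dividing by $K\ge W/(2y)$ gives $\varepsilon<48\,\eta\,y^2D^2/W^3$.
\end{proof}

\section{Multiparty transactions}\label{sec:multi}
The basic contract never uses a description of the item. It only tests whether someone has become poorer, and this test applies far beyond a single sale. Let parties $\P_1,\dots,\P_n$ play a finite game $G$ off-chain, with perfect information and no chance moves. A leaf $\ell$ is worth $v_i(\ell)$ to $\P_i$. If the deal is cancelled, $G$ is not played and is worth $0$ to everyone. Each $\P_i$ has a DARA utility $U_i$, with $p_i$ and $\bar U_i$ defined as before.

The parties agree on a leaf $\ell^*$ and on transfers $x_i$ that sum to zero. We assume that $\ell^*$ is \emph{strictly Pareto optimal}: for some $\delta>0$, every other leaf $\ell$ has a party $j$ with $v_j(\ell)\le v_j(\ell^*)-\delta$. Choose $M\ge\delta$ such that $v_i(\ell)\le v_i(\ell^*)+M$ for all $i$ and $\ell$. Let $z_i^*=v_i(\ell^*)+x_i$, define the \emph{target} $\hat z_i=z_i^*-\delta/2$, and let $C=\max\{0,\hat z_1,\dots,\hat z_n\}$. The contract is given the transfers, the targets and the penalty $M+\delta$, but not the game or the utility functions. Reports are arbitrary reals in $J=[0,1]$.
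\begin{enumerate}
\item Each $\P_i$ deposits enough to cover its largest possible loss, and submits a sealed report $q_{i,0}$.
\item With probability $\rho$ the deal is cancelled. Each $\P_i$ is then charged $C-\hat z_i$, each $q_{i,0}$ is audited, and the contract ends.
\item The parties play $G$. Each $\P_i$ submits a sealed report $q_{i,1}$ and receives the transfer $x_i$.
\item With probability $\rho$, each $\P_i$ is charged $C$ and each $q_{i,1}$ is audited. Otherwise, $\P_i$ is charged $M+\delta$ if $q_{j,1}>q_{j,0}$ for some $j\ne i$.
\end{enumerate}
At a leaf $\ell$, write $z_i=v_i(\ell)+x_i$. We call the reports $q_{i,0}=p_i(\hat z_i-C)$ and $q_{i,1}=p_i(z_i-C)$ \emph{truthful}.

\begin{theorem}\label{thm:multi}
In the setting above, suppose that each $U_i'$ lies in $[1/\kappa,1]$ on an interval containing all possible net gains, and let $0<\rho\le\delta/(4\kappa M)$.
\begin{enumerate}
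\item[(a)] Whatever the others do, a party strictly gains by correcting any untruthful report that it makes with positive probability.
\item[(b)] With truthful reports, every party prefers $\ell^*$ to every other leaf by at least $\delta/(2\kappa)$. Hence, once untruthful reports are eliminated, every subgame perfect equilibrium reaches $\ell^*$ unless the deal is cancelled.
\item[(c)] If a coalition deviates from such an equilibrium to pure strategies that reach another leaf, then one of its members is strictly worse off, whatever the members report.
\end{enumerate}
\end{theorem}
\begin{proof}
A party's reports are sealed, so they affect nobody's moves, and they affect its own payments only through the audits. When $q_{i,0}$ is audited, the net gain of $\P_i$ before the fine is $\hat z_i-C$. When $q_{i,1}$ is audited, it is $z_i-C$. Part (a) now follows from \cref{lem:audit}.

By \cref{lem:dara}, a truthful $\P_j$ has $q_{j,1}>q_{j,0}$ exactly when $z_j<\hat z_j$. So nobody is penalized at $\ell^*$. At any other leaf some $\P_j$ has $z_j\le z_j^*-\delta<\hat z_j$, and every other party is penalized. If there is no audit, each $\P_i$ then ends with a net gain of at most $z_i^*-\delta$. For $i=j$ this is the choice of $j$, and for $i\ne j$ it holds because $z_i\le z_i^*+M$.

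If there is an audit, $\P_i$ has expected utility $\bar U_i(z_i-C)$. The function $\bar U_i$ is a maximum of averages of translates of $U_i$, so it is nondecreasing and $1$-Lipschitz. In this case $\P_i$ therefore gains at most $M$ relative to $\ell^*$. Its total loss is at least
\[
(1-\rho)\,\frac{\delta}{\kappa}-\rho M\ \ge\ \frac{3\delta}{4\kappa}-\frac{\delta}{4\kappa}\ =\ \frac{\delta}{2\kappa}.
\]
Thus $\ell^*$ is the unique best leaf for everyone. By backward induction along the path to $\ell^*$, every mover on this path stays on it. This proves (b).

For (c), take $j$ as above, and recall that untruthful reports cannot improve a party's own audits. If $\P_j$ is in the coalition, the bound on its loss holds whatever anyone reports. If not, $\P_j$ reports truthfully and the bound holds for every member.
\end{proof}

For example, let the parties make any number of pairwise trades with additive values, where each item is worth more to its buyer than it costs its seller, and where deliveries are made in sequence in view of the traders. Delivering everything uniquely maximizes the total value, so it is strictly Pareto optimal. As in \cite{sch20}, the number of on-chain transactions is $O(n)$.

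\subsection{External events}
The same test can report an event that no party controls. Suppose that a witness with DARA utility has net gain $z_1$ if the event occurs and $z_0<z_1$ if it does not. She gives both cases positive probability, and has no stake in how her answer is used. She reports a real $q_0\in[0,1]$ before the outcome is known, and $q_1\in[0,1]$ afterwards. A fair coin then decides which report is audited.

\begin{lemma}\label{lem:oracle}
The witness has a unique optimal strategy, and under it $q_1<q_0$ if and only if the event occurs.
\end{lemma}
\begin{proof}
By \cref{lem:audit}, the optimal $q_1$ in case $e\in\{0,1\}$ is $p(z_e)$. The optimal $q_0$ minimizes $\sum_e\Pr[e]\,h(z_e)(q_0-p(z_e))^2$. It is an average of $p(z_0)$ and $p(z_1)$ with positive weights, so $p(z_1)<q_0<p(z_0)$ by \cref{lem:dara}.
\end{proof}

\noindent The contract needs to know neither her utility, her beliefs, nor the size of her exposure.

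\section{Side contracts}\label{sec:side}
Our results assume that the parties cannot bribe each other or commit to threats. This matters, since a bribe only has to outweigh the small loss in \cref{lem:audit}. A malicious party can also make an honest one lose money. The following observation, in the spirit of \cite{goh}, shows that the latter weakness is unavoidable.

\begin{lemma}
Let $U$ and $V$ be concave and strictly increasing. In an arbiter-free contract without jurors, take any two strategies under which the item is sent with probability $\alpha>0$. Then one of them, against some strategy of the opponent, gives its owner less expected utility than not trading.
\end{lemma}
\begin{proof}
Consider two executions. In the first, both parties follow their strategies, except that $B$ acts as if nothing arrives. In the second, both follow their strategies, except that $S$ keeps the item while acting as if he sent it. The payments $(m_B,m_S)$ have the same distribution in both. If the lemma fails, Jensen's inequality gives $\E[m_S]\ge\alpha x'>0$ from the first execution and $\E[m_B]\ge0$ from the second. This contradicts $m_B+m_S\le0$.
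\end{proof}

\section{Conclusion}
We gave a contract that secures the sale of a physical good using only deposits, sealed messages and coin tosses, provided that the buyer has strictly decreasing absolute risk aversion and there are no side contracts. For known utilities, the arbiter can be removed exactly when the good changes some trader's preferences over money lotteries, and the size of this change bounds the security of every arbiter-free contract. The same method enforces strictly Pareto optimal outcomes of multiparty games with perfect information. For logarithmic utility our matching bounds also show its limits: the margin is a small fraction of the price unless deposits are comparable to the buyer's wealth, and smaller again when that wealth is unknown.

\paragraph{Future work} It would be useful to know whether receipt-free messages and payments can protect the reports against bribery. Another question is how much uniqueness survives when the off-chain game has imperfect information, or when preferences drift between the two reports.

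\begin{thebibliography}{99}
\bibitem{am} D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 60(5), 1992.
\bibitem{as} R. Arnott and J. E. Stiglitz. Randomization with asymmetric information. \emph{RAND Journal of Economics}, 19(3), 1988.
\bibitem{ak} A. Asgaonkar and B. Krishnamachari. Solving the buyer and seller's dilemma: A dual-deposit escrow smart contract for provably cheat-proof delivery and payment for a digital good without a trusted mediator. arXiv:1806.08379, 2018.
\bibitem{bdm} G. M. Becker, M. H. DeGroot and J. Marschak. Measuring utility by a single-response sequential method. \emph{Behavioral Science}, 9(3), 1964.
\bibitem{gans} J. S. Gans. The fine print in smart contracts. NBER Working Paper 25443, 2019.
\bibitem{gm} R. Garratt and C. Monnet. An impossibility theorem on truth-telling in fully decentralised systems. BIS Working Paper 1117, 2023.
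\bibitem{goh} A. K. Goharshady. Irrationality, extortion, or trusted third-parties: Why it is impossible to buy and sell physical goods securely on the blockchain. arXiv:2110.09857, 2021.
\bibitem{gbgn} S. Goldfeder, J. Bonneau, R. Gennaro and A. Narayanan. Escrow protocols for cryptocurrencies: How to buy physical goods using Bitcoin. In \emph{Financial Cryptography and Data Security}, 2017.
\bibitem{holm} B. Holmstr\"om. Moral hazard in teams. \emph{Bell Journal of Economics}, 13(2), 1982.
\bibitem{kw} D. M. Kreps and R. Wilson. Sequential equilibria. \emph{Econometrica}, 50(4), 1982.
\bibitem{ls} D. Landis and N. I. Schwartzbach. Side contract commitment attacks on blockchains. arXiv:2301.08523, 2023.
\bibitem{kleros} C. Lesaege, F. Ast and W. George. Kleros. White paper, 2019.
\bibitem{mt} E. Maskin and J. Tirole. Unforeseen contingencies and incomplete contracts. \emph{Review of Economic Studies}, 66(1), 1999.
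\bibitem{mn} H. Matsushima and S. Noda. Mechanism design with blockchain enforcement. DSSR Discussion Paper 111, Tohoku University, 2020.
\bibitem{mez} C. Mezzetti. Mechanism design with interdependent valuations: Efficiency. \emph{Econometrica}, 72(5), 2004.
\bibitem{mr} J. Moore and R. Repullo. Subgame perfect implementation. \emph{Econometrica}, 56(5), 1988.
\bibitem{mx} M. Mueller-Frank and S. Xiong. On the robustness of blockchain-based oracle mechanisms. Working paper, 2025.
\bibitem{pratt} J. W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 32(1--2), 1964.
\bibitem{sch20} N. I. Schwartzbach. An incentive-compatible smart contract for decentralized commerce. arXiv:2008.10326, 2020.
\bibitem{sch22} N. I. Schwartzbach. Payment schemes from limited information with applications in distributed computing. arXiv:2107.08748, 2021.
\end{thebibliography}
\end{document}
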